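# Convergence Rate of the DIRECT Algorithm with the Median Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finkel and Kelley made the DIRECT algorithm invariant under additive shifts of the objective by using the median of the sampled values in its selection rule. We determine the convergence rate of this variant in fixed dimension $d$, for a balance parameter $\varepsilon>0$, when each round subdivides at most one rectangle of each size. On 1-Lipschitz functions, $O(\delta^{-d}\log\frac1\delta)$ evaluations guarantee an error of at most $\delta$. The earlier bound has exponent $2d$. The logarithm is necessary for $\varepsilon\le 3^{-8}$, which includes the usual value $10^{-4}$. We also show that on every fixed Lipschitz function whose minimizers form a null set, the median eventually stays bounded away from the minimum. On such a function the algorithm is equivalent to grid search, up to a factor in the number of evaluations that depends on the function.

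## 1 Introduction

The DIRECT algorithm [8] subdivides a rectangle only if it promises a sufficient improvement on the best known value. In the variant of Finkel and Kelley [4], "sufficient" means an $\varepsilon$-fraction of the gap between the best value and the median of all sampled values. Brise and Gärtner [3] bound the number of evaluations needed for error $\delta$ by $O(\delta^{-2d})$, and their analysis treats both versions alike.

The median, however, is produced by the algorithm itself. If samples gather near a minimizer, the median drops, which permits finer local search, which gathers more samples there. We ask what this feedback does to the convergence rate.

It turns out to act as a brake. It brings the worst case within a logarithmic factor of the best that any algorithm can achieve (Theorem 4.3). For $\varepsilon\le3^{-8}$ this factor cannot be removed (Theorem 5.5). On a fixed Lipschitz function with a null set of minimizers, the brake is so strong that the sample set always lies between two uniform grids of comparable size (Theorem 6.3).

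## 2 Basics & the Median Rule

We minimize $f$ over $\Delta_d=[0,1]^d$. The minimum value is $f_{\min}$ and the set of minimizers is $X_{\min}$.

Rounds are numbered $0,1,2,\dots$. At *time* $k$, that is, after $k$ rounds, the algorithm holds a partition $\mathcal R^{(k)}$ of $\Delta_d$ into $n(k)$ rectangles, starting from $\mathcal R^{(0)}=\{\Delta_d\}$. The *samples* are the centers $c_R$ of these rectangles, so $n(k)$ is the number of evaluations. The *value* of $R$ is $f(c_R)$. We write $b_k$ for the smallest sampled value and $m_k$ for the median of the sampled values.

A rectangle of *level* $\ell$ and *stage* $p\in\{0,\dots,d-1\}$ has $d-p$ sides of length $3^{-\ell}$ and $p$ sides of length $3^{-\ell-1}$. Its *depth* is $j=d\ell+p$, and its volume is $3^{-j}$. Its *size* $\sigma(R)$ is half its diameter,
$$\sigma_j=\tfrac12\,3^{-\ell}\sqrt{d-8p/9}.$$
The sequence $\sigma_j$ decreases strictly, and $\sigma_{j+d}=\sigma_j/3$. The volume lies between $(2\sigma_j/(3\sqrt d))^d$ and $(2\sigma_j)^d$. Let $J(k)$ be the greatest depth in $\mathcal R^{(k)}$.

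To *split* $R$, the algorithm evaluates $f$ at $c_R\pm3^{-\ell-1}e_i$ for each long direction $e_i$. It trisects $R$ in one long direction, then trisects the middle piece in another, and so on. Directions are taken in increasing order of the smaller of their two new values.

**Definition 2.1** ([4, 8])**.** *Fix $\varepsilon>0$. A rectangle $R\in\mathcal R^{(k)}$ is* potentially optimal *if, for some $K>0$,*

*(i) $f(c_R)-K\sigma(R)\le f(c_Q)-K\sigma(Q)$ for all $Q\in\mathcal R^{(k)}$, and*

*(ii) $f(c_R)-K\sigma(R)\le b_k-\varepsilon(m_k-b_k)$.*

The original rule has $\varepsilon|b_k|$ in place of $\varepsilon(m_k-b_k)$. We call the version above DIRECT-m. It is unaffected by replacing $f$ with $\eta f+c$ for $\eta>0$.

Round $k$ splits one potentially optimal rectangle of each depth at which there is one. This convention from [5] matters only when values are tied, and it is implicit in the count of [3, Lemma 4.2]. All ties may be broken by any deterministic rule.

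Let $G_\ell$ be the set of centers of the $3^{d\ell}$ cubes in the uniform grid of side $3^{-\ell}$. Note that $G_\ell\subset G_{\ell+1}$. We collect some elementary facts, most of which appear in [3].

**Observation 2.2.**

*(a) A split at depth $j=d\ell+p$ evaluates $2(d-p)$ new points. It creates two children of each depth $j+1,\dots,d(\ell+1)$, and a central child of depth $d(\ell+1)$ that keeps the old center. For $j\le i<d(\ell+1)$, there are $2(d(\ell+1)-i)+1$ children of depth greater than $i$, and their total volume is $3^{-i}$.*

*(b) Every round splits a largest rectangle. After $3^{d\ell}$ rounds, all rectangles have level at least $\ell$.*

*(c) The number $n(k)$ is odd, and $2k+1\le n(k)\le1+2dkJ(k)\le1+2d^2k^2$.*

*(d) A rectangle of depth at most $d\ell$ has its center in $G_\ell$. Once all rectangles have level at least $\ell$, every point of $G_\ell$ is a sample.*

For (b), take a largest rectangle of least value and let $K$ be large. The rectangles of depth below $d\ell$ are the inner nodes of a tree with $3^{d\ell}$ leaves and at least three children per inner node, so there are fewer than $3^{d\ell}$ of them.

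## 3 Related Work

Jones, Perttunen, and Stuckman [8] introduced DIRECT, showed that its samples become dense, and recommended $\varepsilon=10^{-4}$. The survey [7] describes later developments. Finkel and Kelley [4] showed that adding a constant to $f$ can prevent small rectangles from being selected, and proposed the median rule as a remedy. Liu [9] proposed the average instead of the median. The slope comparison in our Lemma 4.1 is of the kind used in these two papers.

The closest work is that of Brise and Gärtner [3]. They bound the number of rounds by $O(\delta^{-d})$ and the cost of $k$ rounds by $O(k^2)$, and they note that this covers the median rule. We keep their bound on rounds and improve the other one. They also sketch a lower bound of order $\delta^{-2d}$ for DIRECT. By Theorem 4.3, no such bound holds for the median rule.

Every algorithm needs $\Omega(\delta^{-d})$ evaluations on some 1-Lipschitz function [12], and grid search attains this order. Munos [11] proved finite-time bounds for a relative of DIRECT. Al-Dujaili, Suresh, and Sundararajan [1] gave a general framework that includes the original algorithm. We know of no rate analysis that exploits the median. Counting cells by an integral, as we do in Lemma 6.2, is an idea from the analysis of certified Lipschitz optimization [2, 6].

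Finally, slow refinement is a well-known practical weakness of DIRECT [7, 10]. Stripinis and Paulavičius [13] report that the median and average rules solved fewer test problems than the original rule. Theorem 6.3 gives an asymptotic obstruction that is consistent with this report.

## 4 Convergence Result

The median is a value, but it controls depth. Put
$$W=d\,\lceil\log_3(1+1/\varepsilon)\rceil,\qquad U=W+d.$$
The two lemmas of this section hold for arbitrary $f$.

**Lemma 4.1.** *If $Q\in\mathcal R^{(k)}$ has depth $\tau$ and value at most $m_k$, then every rectangle split in round $k$ has depth at most $\tau+W$.*

*Proof.* Let $R$ be potentially optimal with constant $K$. Conditions (i) and (ii) give
$$K(\sigma(Q)-\sigma(R))\le m_k-b_k,\qquad K\sigma(R)\ge\varepsilon(m_k-b_k).$$
Since $K>0$, we get $\sigma(R)\ge\varepsilon(\sigma(Q)-\sigma(R))$. Hence $\sigma(R)\ge\sigma_\tau/(1+1/\varepsilon)\ge\sigma_{\tau+W}$. □

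So the algorithm can go deeper only if it takes half of its samples along.

**Lemma 4.2.** *For $k\ge1$ we have $J(k)\le U(1+\log_{3/2}n(k))$. Consequently,*
$$J(k)=O(W\log(2dk)),\qquad n(k)=O(dWk\log(2dk)),$$
*with absolute constants.*

*Proof.* Let $k_i$ be the first round that creates a rectangle of depth greater than $iU$. Then $k_0=0$.

Round $k_{i+1}$ splits a rectangle of depth greater than $iU+W$. By Lemma 4.1, all rectangles of value at most the median then have depth greater than $iU$. So at least half of $\mathcal R^{(k_{i+1})}$ is that deep, whereas no rectangle of $\mathcal R^{(k_i)}$ is.

A split that adds $2s$ samples creates $2s+1\le\frac32\cdot2s$ rectangles. Therefore
$$\tfrac12\,n(k_{i+1})\le\tfrac32\big(n(k_{i+1})-n(k_i)\big),$$
that is, $n(k_{i+1})\ge\frac32n(k_i)$. Thus $J(k)>iU$ implies $n(k)\ge(3/2)^i$, which proves the first claim. The other two follow from Observation 2.2(c). □

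**Theorem 4.3.** *Let $\varepsilon>0$, let $f$ have Lipschitz constant $L$, and let $0<\delta\le L/2$. Put $N=\big(3L\sqrt d/(2\delta)\big)^d$. DIRECT-m finds a value at most $f_{\min}+\delta$ within $O(dWN\log(dN))$ evaluations. For fixed $d$ and $\varepsilon$, this is*
$$O\big((L/\delta)^d\log(L/\delta)\big).$$

*Proof.* Take the least $\ell\ge0$ with $L\sigma_{d\ell}\le\delta$. Then $3^{d\ell}\le N$. After $3^{d\ell}$ rounds, every point is within distance $\sigma_{d\ell}$ of a sample. Lemma 4.2 bounds the cost of these rounds. □

## 5 Lower Bound

One might expect the logarithm to be an artifact. A round is expensive only if it splits rectangles of many depths, and doing so tends to raise the median. We show that an adversary can get around this. It first drives most samples far below the top level of the partition. It then activates the levels in between, slowly enough that the median never interferes.

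Throughout this section, $0<\varepsilon\le3^{-8}$ and all constants depend on $d$ only. Fix a large multiple $h=d\ell$ of $d$, and put $N=3^h$. The run will last at most $2N$ rounds. We assign values as they are requested, and extend them to a Lipschitz function at the end.

Each sample is either *dead*, with a very large value $H=H(h)$, or *live* of some *class* $i\ge0$, with value $\sigma_i^2$. A rectangle has the status of its center. The center of $\Delta_d$ is live of class $0$. By default, splitting a dead rectangle gives dead new samples, and splitting a live rectangle of depth $j$ gives live new samples of class $j+1$. The adversary may make two kinds of exceptions.

* To *kill* is to declare dead one new sample in the split of the largest live rectangle.
* To *seed* is to declare all new samples in the split of a dead cube of depth $h$ live of class $h+1$.

The class of a live rectangle never exceeds its depth. Hence every rectangle $Q$ has value at least $\sigma(Q)^2$.

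Let $a(k)$ be the least depth of a live rectangle at time $k$. A depth is *active* in a round if a live rectangle of that depth is split. We track the median through the surplus
$$Z_j(k)=\#\{\text{live samples of class}>j\}-\#\{\text{all other samples}\}$$
at time $k$. This is nonincreasing in $j$. If $Z_j(k)>0$, the median is live of class greater than $j$.

**Lemma 5.1.** *If $H$ is large enough, the following hold in every round $k$.*

*(a) A dead rectangle is split if and only if all largest rectangles are dead. In that case exactly one dead rectangle is split, and it is a largest one.*

*(b) If the median is live, then depth $a(k)$ is active.*

*(c) If the median is live of class $\mu$, depth $j-1$ was active in round $k-1$, and $j\le\mu+4d$, then depth $j$ is active.*

*Proof.* (a) A dead rectangle violates (i) if there is a larger rectangle, or a live one of equal size. Now use Observation 2.2(b).

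(b) Write $a=a(k)$, and let $R$ have least value at depth $a$. Take $K=(H-\sigma_0^2)/\sigma_0$. Larger rectangles $Q$ are dead, so $f(c_Q)-K\sigma(Q)\ge\sigma_0^2\ge f(c_R)$.

Only finitely many depths can occur. For large $H$ we therefore have $K(\sigma_a-\sigma_{a+1})\ge\sigma_0^2$ and $K\sigma_{a+1}\ge\sigma_0^2$. Then
$$f(c_R)-K\sigma_a\le-K\sigma_{a+1}\le-\sigma_0^2\le-\varepsilon m_k.$$
The first inequality gives (i) against smaller rectangles. The whole chain gives (ii), because $b_k\ge0$.

(c) The split in round $k-1$ created two outer children of depth $j$, of which at most one was killed. So there is a rectangle of depth $j$ and value $\sigma_j^2$. Take $K=2\sigma_j$. For every $Q$,
$$f(c_Q)-K\sigma(Q)\ge\sigma(Q)^2-2\sigma_j\sigma(Q)\ge-\sigma_j^2,$$
with equality for our rectangle. This gives (i). Condition (ii) follows from $\sigma_j^2\ge\sigma_{\mu+4d}^2=3^{-8}\sigma_\mu^2\ge\varepsilon m_k$. □

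Call round $k$ *full* if the $3d+2$ depths $a(k),\dots,a(k)+3d+1$ are all active. Splits at $d$ consecutive depths evaluate $d(d+1)$ points. So the live splits of a full round evaluate at least
$$P=3d^2+3d+4$$
points.

The adversary makes no exceptions before a certain round $k_0=k_0(d)$. From then on it kills in rounds $k_0,k_0+2,k_0+4,\dots$. It stops at the first time $k_1$ at which all rectangles have depth at least $h$. We have $k_1\le N$, and $k_1>k_0$ for large $h$ by Observation 2.2(c).

**Lemma 5.2.** *The constant $k_0$ can be chosen so that $Z_{a(k)}(k)\ge k$ for $k_0\le k\le k_1$.*

*Proof.* As long as the median is live, Lemma 5.1(b) gives $a(k)-a(k-1)\in\{0,1\}$. Let $\omega(k)$ be the number of consecutive active depths starting at $a(k)$, capped at $3d+2$. If the median at time $k$ has class at least $a(k)-d+1$, then Lemma 5.1(b,c) gives
$$\omega(k)\ge\min\{3d+2,\ \omega(k-1)+1-(a(k)-a(k-1))\}.\tag{1}$$
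In particular, under this condition a full round is followed by a full round.

*Before the first kill.* All samples are live. For $k\ge1$, write $a(k)-1=d\lambda+p$ with $0\le p<d$. The samples of class at most $d\lambda$ are the $3^{d\lambda}$ points of $G_\lambda$. All cubes of level $\lambda$ have been split, so $n(k)\ge3\cdot3^{d\lambda}$. Hence the median has class at least $d\lambda+1\ge a(k)-d+1$.

Now (1) yields $\omega(k)\ge\min\{3d+2,\,k+1-a(k)\}$. Moreover, $3^{a(k)}\le n(k)\le1+2d^2k^2$. So there is $k_*=k_*(d)\ge1$ such that all rounds from $k_*$ until the first kill are full. Put $k_0=Pk_*$.

*From round $k_0$ on.* Suppose that rounds $k_*,\dots,k-1$ are full. Write $a=a(k)$ and $a-1=d\lambda+p$ as before. We first count the live samples of class at most $a$.

Each such sample is the center of a child of some split at depth below $a$. Consider the last such split. The child has depth at least $a$, because no live rectangle of smaller depth remains. Its parent therefore has one of the $p+1$ depths $d\lambda,\dots,d\lambda+p$. Each such parent has $2(d-p)+1$ children of depth at least $a$, and there have been at most $k$ splits at each depth. The count is thus at most
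$$(p+1)(2(d-p)+1)\,k\le\tfrac12(d+1)(d+2)\,k.$$

There have been at most $(k-k_0+1)/2$ kills, and dead splits have produced at most $2d(k-k_0)$ samples. Hence
$$\begin{aligned}Z_a(k)&\ge1+P(k-k_*)-(d+1)(d+2)k-(k-k_0+1)-2d(k-k_0)\\&=(2d^2-2d+1)k+(2d+1)k_0-Pk_*\ \ge\ k.\end{aligned}$$
The median is therefore live of class greater than $a$. By (1), round $k$ is full, and the induction continues. □

The kills shrink the live region. This makes the live rectangles descend faster than the dead ones.

**Lemma 5.3.** *There are constants $v,\alpha\in(0,1)$ with the following property. For large $h$, put $g=\lfloor\alpha h/5\rfloor$. At time $k_1$ there are at least $vN$ dead cubes of depth $h$, and*
$$a(k_1)\ge h+2g,\qquad Z_{h+2g}(k_1)\ge vN/3.$$

*Proof.* The rectangle killed in round $k_0$ has volume at least $v=3^{-d(k_0+1)}$. By Lemma 5.1(a), at time $k_1$ it has been divided into cubes of depth exactly $h$. There are at least $vN$ of them. Each round creates at most three of them, so $k_1\ge vN/3$.

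Let $V(k)$ be the total volume of the live rectangles. A round creates at most $3d$ rectangles of any one depth. Hence
$$V(k)\le3dk\sum_{j\ge a(k)}3^{-j}\le5dk\,3^{-a(k)}.$$
A kill in round $k$ removes volume at least $3^{-a(k)-d}\ge\alpha V(k)/k$, where $\alpha=1/(5d\,3^d)$. Multiplying the factors $1-\alpha/k$ over the killing rounds gives $V(k)=O(k^{-\alpha/2})$.

There are at least $k_1/4-1$ kills in the rounds from $k_1/2$ to $k_1$. Each removes volume at least $3^{-a(k_1)-d}$, and together they remove $O(k_1^{-\alpha/2})$. Therefore $3^{a(k_1)}=\Omega(k_1^{1+\alpha/2})$, and so
$$a(k_1)\ge(1+\alpha/2)h-O(1)\ge h+2g.$$
The bound on the surplus now follows from Lemma 5.2. □

We have opened a gap of order $h$ between the largest rectangles and the majority of the samples. The adversary now stops killing and fills this gap from below.

**Lemma 5.4.** *For large $h$, the adversary can continue for at most $vN/2$ rounds so that $\Omega(Nh)$ points have been evaluated and some cube of depth $h$ is still unsplit.*

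*Proof.* Put $q=1+\frac1{4d}$ and $\rho=\frac12(1-q^{-1/2})$. Let $I$ be the largest integer with $q^I\le\rho^2g$. For $0\le i\le I$, define
$$z_i=\frac{vN}3\,q^i,\qquad w_i=\big\lceil\rho g\,q^{(i-I)/2}\big\rceil,\qquad T_i=\Big\lfloor\frac{z_i}{4dw_i}\Big\rfloor,$$
and let $\mu_0=h+2g$ and $\mu_{i+1}=\mu_i-w_i$. Summing geometric series gives, for large $h$,
$$\sum_iw_i\le\frac g2+I+1\le g,\qquad\sum_iT_i\le\frac{vN}3\cdot\frac{q^I}{8d\rho^2g}\le\frac{vN}2.$$
We also have $w_i\ge\sqrt g$, $T_i=\Omega(N/h)$, and $h+g\le\mu_i\le h+2g\le3h/2$.

The adversary plays *epochs* $i=0,\dots,I-1$. Epoch $i$ has $T_i$ rounds, and the adversary seeds in the first
$$Y_i=\big\lceil2dT_i\,3^{h-\mu_{i+1}}\big\rceil$$
of them. For large $h$ we have $Y_i\le3dT_i3^{h-\mu_{i+1}}\le T_i$.

Live rectangles have depth greater than $h$ throughout. By Lemma 5.1(a), every round splits exactly one dead cube of depth $h$. So seeding is always possible, and one such cube survives to the end.

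We show by induction that $Z_{\mu_i}\ge z_i$ at the start of epoch $i$, where $i=I$ means the end of the run. Lemma 5.3 is the case $i=0$.

*Step 1: few new samples are dead or of class at most $\mu_{i+1}$.* The epoch produces at most $2dT_i\le z_i/\sqrt g$ dead samples.

The live rectangles present at time $k_1$ only produce classes greater than $\mu_0$. So new samples of class at most $\mu_{i+1}$ lie in seeded cubes. They belong to $G_{\lceil\mu_{i+1}/d\rceil}$, so each seeded cube contains at most $3^{\mu_{i+1}+d-h}$ of them. The number of cubes seeded so far is at most
$$\sum_{t\le i}Y_t\le3d\cdot\frac{z_i}{4d\sqrt g}\sum_{t\le i}3^{h-\mu_{t+1}}\le\frac{2z_i}{\sqrt g}\,3^{h-\mu_{i+1}}.$$
Altogether there are $O(z_i/\sqrt g)$ samples of the two kinds.

*Step 2: the median keeps a class greater than $\mu_i$.* New samples with class in $(\mu_{i+1},\mu_i]$ come from splits at $w_i$ depths. There are at most $2dw_iT_i\le z_i/2$ of them. By Step 1, $Z_{\mu_i}$ stays positive throughout the epoch.

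*Step 3: after the first round of the epoch, $a(k)\le\mu_{i+1}$.* Immediately after a seeding round, $a(k)=h+1$. In total, the seeds of the epoch supply live volume at least
$$\tfrac23Y_i3^{-h}>dT_i3^{-\mu_{i+1}},$$
in rectangles of depth at most $h+d\le\mu_{i+1}$. By Observation 2.2(a), a round moves volume at most $d\,3^{-\mu_{i+1}}$ from depths at most $\mu_{i+1}$ to greater depths. So this supply is not exhausted during the epoch.

*Step 4: the depths in between are active.* Let the epoch start with round $s$. We claim that in round $s+u$, for $1\le u<T_i$, every depth $j$ with
$$a(s+u)\le j\le\min\{\mu_i,\ h+u\}$$
is active. For $j=a(s+u)$ this is Lemma 5.1(b), which also settles $u=1$.

For $u\ge2$ we have $a(s+u-1)\le a(s+u)$. Indeed, both equal $h+1$ if round $s+u-1$ seeds, and otherwise live rectangles arise only from live rectangles. So if $j>a(s+u)$, then depth $j-1$ was active in the previous round, by induction on $u$. Step 2 and Lemma 5.1(c) prove the claim.

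By Steps 3 and 4, the depths $\mu_{i+1},\dots,\mu_i-1$ are active in all but the first $2g$ rounds of the epoch. At its end we therefore have
$$Z_{\mu_{i+1}}\ge z_i+2w_i(T_i-2g)-O\Big(\frac{z_i}{\sqrt g}\Big)\ge z_i\Big(1+\frac1{2d}-o(1)\Big)\ge z_{i+1}.$$
This completes the induction. The final number of samples is at least $z_I\ge vN\rho^2g/(3q)=\Omega(Nh)$. □

**Theorem 5.5.** *Let $d\ge1$ and $0<\varepsilon\le3^{-8}$. For every sufficiently small $\delta>0$, there is a 1-Lipschitz function on which DIRECT-m makes $\Omega(\delta^{-d}\log\frac1\delta)$ evaluations without finding a value at most $f_{\min}+\delta$. Hence the worst case over 1-Lipschitz functions is*
$$\Theta\big(\delta^{-d}\log\tfrac1\delta\big).$$

*Proof.* Take the largest $\ell$ with $3^{-\ell}/8\ge\delta$. Run the adversary with $h=d\ell$, multiplying all its answers by $3^{-2N}/H$. This scaling affects none of the arguments above. The answers lie in $(0,3^{-2N}]$. The samples lie in $G_{2N}$, so they are at least $3^{-2N}$ apart.

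The surviving cube of side $3^{-\ell}$ contains a point $x^*$ at distance at least $3^{-\ell}/4$ from all samples. Assign it the value $-3^{-\ell}/8$. The resulting function on a finite set $A$ is 1-Lipschitz, and
$$f(x)=\min_{y\in A}\big(f(y)+|x-y|\big)$$
extends it to a 1-Lipschitz function on $\Delta_d$.

On this function, DIRECT-m repeats the run against the adversary. It makes $\Omega(\ell\,3^{d\ell})$ evaluations and sees only positive values, while $f_{\min}\le-\delta$. Theorem 4.3 gives the matching upper bound. □

## 6 Fixed Functions

The function in Theorem 5.5 depends on $\delta$. We now fix $f$ and ask whether the median can follow the best value down to $f_{\min}$.

Here $\varepsilon>0$ is arbitrary, $f$ has Lipschitz constant $L$, and $X_{\min}$ has Lebesgue measure zero. We normalize $f_{\min}=0$. Let $D_k$ be the largest size in $\mathcal R^{(k)}$. It is nonincreasing, and by Observation 2.2(b) and a volume count,
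$$\tfrac12\,n(k)^{-1/d}\le D_k\le\tfrac32\sqrt d\,k^{-1/d}\qquad(k\ge1).\tag{2}$$

Call a split *$\theta$-low* if one of its children, possibly the central one, has value at most $\theta$. A single round can contain many such splits. The first lemma says that this cannot happen often.

**Lemma 6.1.** *Suppose that $m_t\ge\theta$ for $k_0\le t<k$, and that $E$ of these rounds contain a $\theta$-low split. At time $k$, the number of samples of value at most $\theta$ is at most*
$$n(k_0)+2d\big(J(k)+(U+1)E\big).$$

*Proof.* For $k_0\le t\le k$, let $\tau_t$ be the least depth of a rectangle in $\mathcal R^{(t)}$ of value at most $\theta$. If there is none, let $\tau_t=J(k)$. In either case, all splits of a round $t<k$ have depth at most $\tau_t+W$, by Lemma 4.1 or trivially.

Let round $t$ contain $q_t$ splits that are $\theta$-low. If $q_t=0$, then $\tau_{t+1}=\tau_t$. Otherwise, since these splits have distinct depths, one of them has depth at most $\tau_t+W-q_t+1$. It has a child of value at most $\theta$, and that child is at most $d$ deeper. So
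$$\tau_{t+1}\le\tau_t+U+1-q_t.$$
Summing over $t$ gives $\sum_tq_t\le J(k)+(U+1)E$. Each split adds at most $2d$ samples. □

The second lemma says that a run with bounded average cost per round rarely produces values near the minimum.

**Lemma 6.2.** *For all $A\ge1$ and $0<\gamma<1$ there is $\theta>0$ with the following property. If $k$ is sufficiently large and $n(k)\le Ak$, then at most $\gamma k$ of the first $k$ rounds contain a $\theta$-low split.*

*Proof.* Put $u=k^{-1/d}$ and $M=\lceil2A/\gamma\rceil$. Discard the rounds $t<\gamma k/4$. Discard also the rounds with more than $M$ splits, of which there are at most $Ak/(2M)\le\gamma k/4$. Call the other rounds $t<k$ *regular*. By (2), they satisfy
$$s_0u\le D_t\le Cu,$$
where $s_0=\frac12A^{-1/d}$ and $C$ depends only on $d$ and $\gamma$.

*Claim 1. For each $s>0$ and all sufficiently small $\theta>0$, the following holds for large $k$. At most $\gamma k/(4M)$ regular rounds split a rectangle of size at least $su$ and value at most $\theta$.*

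For large $k$, such a rectangle lies in $\{f\le2\theta\}$. Its volume is at least $(2s/(3\sqrt d))^d/k$. Its size lies in $[su,Cu]$, so its depth has a bounded number of possible values. Distinct rectangles of equal depth in the run have disjoint interiors. So the number of these rectangles is at most $C'k\operatorname{vol}\{f\le2\theta\}$, with $C'$ independent of $k$ and $\theta$. As $\theta\to0$, the volume tends to $\operatorname{vol}X_{\min}=0$. This proves Claim 1.

*Claim 2. For each $\theta>0$ there is $s>0$ such that the following holds for large $k$. Suppose that in a regular round, $R$ and $R'$ satisfy (i) with the same $K$, that $f(c_R)>\theta$, and that $f(c_{R'})\le\theta/2$. Then $\sigma(R')\ge su$.*

We have $K(\sigma(R)-\sigma(R'))=f(c_R)-f(c_{R'})$. So $K\ge\theta/(2Cu)$, which exceeds $2L$ for large $k$. Fix $x^*\in X_{\min}$, and let $x$ lie in a rectangle $Q(x)$ of the current partition. Condition (i) for $R'$ gives
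$$K\sigma(Q(x))\le K\sigma(R')+f(c_{Q(x)})\le K\sigma(R')+L|x-x^*|+L\sigma(Q(x)).$$
Hence $\sigma(Q(x))\le2\sigma(R')+(4LC/\theta)\,u\,|x-x^*|$. Counting rectangles by volume, we obtain
$$Ak\ge\int_{\Delta_d}\frac{dx}{\operatorname{vol}Q(x)}\ge k\int_{\Delta_d}\Big(\frac{4\sigma(R')}u+\frac{8LC}\theta|x-x^*|\Big)^{-d}dx.$$
The last integral tends to infinity as $\sigma(R')/u\to0$, because $|x-x^*|^{-d}$ is not integrable on $\Delta_d$. This proves Claim 2.

Choose $\theta_0$ from Claim 1 for $s_0$. For $i=1,\dots,M-1$, choose $s_i$ from Claim 2 for $\theta_{i-1}$, and then $\theta_i\le\theta_{i-1}/2$ from Claim 1 for $s_i$. Discard the rounds counted in Claim 1 for these $M$ pairs. In total we have discarded at most $3\gamma k/4+1\le\gamma k$ rounds.

Consider a rectangle $R'$ split in a remaining round. If it is not a largest one, increase its constant $K$ as far as (i) allows. Condition (ii) still holds, and some larger rectangle now attains equality in (i). That rectangle is potentially optimal too, so a rectangle of its size and value is split.

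Repeating this gives a chain $R_0,\dots,R_r=R'$ of split rectangles with $r<M$. Here $R_0$ is a largest rectangle, and consecutive members satisfy (i) with a common $K$.

Since $\sigma(R_0)\ge s_0u$ and the round was not discarded, $f(c_{R_0})>\theta_0$. Suppose that $f(c_{R_{i-1}})>\theta_{i-1}$. By Claim 2, either $f(c_{R_i})>\theta_{i-1}/2$ or $\sigma(R_i)\ge s_iu$. In both cases $f(c_{R_i})>\theta_i$.

Thus $f(c_{R'})>\theta_{M-1}$. All children of $R'$ have value greater than $\theta_{M-1}-LCu$, so $\theta=\theta_{M-1}/2$ works for large $k$. □

**Theorem 6.3.** *Let $\varepsilon>0$, and let $f$ be a Lipschitz function whose minimizers form a null set. Then DIRECT-m satisfies*
$$\liminf_{k\to\infty}m_k>f_{\min}.$$
*Moreover, there is an integer $r$, depending on $f$, $\varepsilon$ and the tie-breaking, such that for all $k$ the set $S^{(k)}$ of samples satisfies*
$$G_{\ell_k}\subseteq S^{(k)}\subseteq G_{\ell_k+r},$$
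*where $\ell_k$ is the level of the largest rectangle at time $k$.*

*Proof.* Suppose that $\liminf m_k=0$. Then there are $k_0$ and an infinite sequence of times $k$, along which $m_k\to0$, such that $m_k\le m_t$ for all $k_0\le t\le k$. Indeed, if $m_k=0$ infinitely often, take those times. Otherwise, start after the last zero and take the successive record minima.

At such a time, apply Lemma 6.1 with $\theta=m_k$. At least half of the samples have value at most $m_k$, and $J(k)=O(\log k)$ by Lemma 4.2. So
$$n(k)\le4d(U+1)E+O(\log k).\tag{3}$$
Since $E\le k$, we get $n(k)\le Ak$ for large $k$ in the sequence, where $A=5d(U+1)$.

Now apply Lemma 6.2 with $\gamma=1/(4d(U+1))$. Far enough along the sequence, $m_k$ is below the threshold of that lemma, so $E\le\gamma k$. Then (3) gives $n(k)\le k+O(\log k)$. This contradicts $n(k)\ge2k+1$ and proves the first statement.

Since $b_k\to0$, there is $c>0$ with $m_k-b_k\ge c$ for all large $k$. Let $R$ be split in such a round, with constant $K$. Condition (i) against a largest rectangle, and condition (ii), give
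$$K(D_k-\sigma(R))\le\max f,\qquad K\sigma(R)\ge\varepsilon c.$$
Hence $\sigma(R)\ge c'D_k$ with $c'=\varepsilon c/(\varepsilon c+\max f)$, and the children of $R$ have size at least $c'D_k/3$.

The sequence $D_k$ is nonincreasing, and only finitely many rectangles were created in earlier rounds. So the ratio of the largest to the smallest size in $\mathcal R^{(k)}$ is bounded over all $k$. Observation 2.2(d) gives the two inclusions. □

**Remark 6.1.** For these functions, the error after $n=n(k)$ evaluations lies between the errors of two grid searches, with at least $3^{-dr}n$ and at most $3^{dr}n$ points. So the logarithm of Theorem 5.5 disappears, but fast local convergence is also ruled out.

For example, on $f(x)=x$ over $[0,1]$, the error of DIRECT-m is $\Theta(1/n)$. The original rule with $\varepsilon\le1$ splits the leftmost interval in every round, as $K=1$ shows, and reaches error $3^{-k}/2$ with $O(k^2)$ evaluations. The median rule obtains shift invariance at the price of this behavior.

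**Remark 6.2.** At least half of the sampled values are at least $m_k$. So their average exceeds $b_k$ by at least $(m_k-b_k)/2$. The proofs in Sections 4 and 6 use only that the right side of (ii) does not depend on $R$ and is at most $b_k-\varepsilon(m_k-b_k)$. Hence Theorems 4.3 and 6.3 also hold for Liu's average rule [9], with $\varepsilon/2$ in place of $\varepsilon$ in the definition of $W$.

## 7 Conclusion

With one split per size and round, DIRECT with the median rule has worst-case complexity $\Theta(\delta^{-d}\log\frac1\delta)$ in every fixed dimension, for $0<\varepsilon\le3^{-8}$. The upper bound holds for all $\varepsilon>0$. On each fixed Lipschitz function with a null set of minimizers, the algorithm is equivalent to grid search up to a constant factor in the number of evaluations.

We have not determined the sharp dependence on $d$ and $\varepsilon$, or the larger values of $\varepsilon$ for which the logarithm persists. The factor $3^{dr}$ in Theorem 6.3 may be very large, so the theorem is compatible with good performance on practical budgets. Estimating $r$ for a nondegenerate quadratic minimum would show at what accuracy the grid behavior sets in.
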